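# Optimal Corruption Tolerance of Convex Regression over All Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fraction of adversarial labels that convex regression can withstand in high dimension when the learner chooses both the design and the losses. Gaussian designs with the $\ell_1$ loss withstand any fraction below $\rho_1=0.2390\ldots$, whereas the best upper bound known for all designs was $1/3$. We prove that no design in dimension $d$ exceeds $\rho_1+O(1/d)$, and that this order is exact. We also prove that coming within $\epsilon$ of $\rho_1$ takes $\Theta(d/\epsilon^2)$ measurements for large $d$, even with the best design. When each source returns $m$ numbers, we identify the limiting fraction for every $m$. As a consequence, basis pursuit needs $(4.18\ldots-o(1))k$ measurements to recover all $k$-sparse vectors, for every sequence of matrices whose null spaces grow in dimension.

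## 1 Introduction

Regression labels often come from sensors, annotators, or remote machines, some of which may be controlled by an adversary. The standard defence is to minimize a convex loss with bounded slope, such as the absolute or Huber loss. In many applications the learner can also choose the covariates and weight the observations. It is then natural to ask how much corruption the best such choice can withstand.

Most earlier work analyzes a particular design. Candès and Tao (2005) showed that $\ell_1$ regression with a random design corrects a constant fraction of errors. Dwork, McSherry and Talwar (2007) found the sharp threshold $\rho_1=0.2390\ldots$ for Gaussian designs, and Karmalkar and Price (2019) treated noise, sparsity and sample size. The same constant had appeared in Schneider's (1975) construction of neighborly centrally symmetric polytopes. In robust statistics, the breakdown point of a fixed design has been characterized and used to select designs and weights (Ellis and Morgenthaler, 1992; Mizera and Müller, 1999; Giloni et al., 2006). The underlying null-space condition is also the main hypothesis in secure and distributed estimation (Fawzi et al., 2014; Roy et al., 2026).

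**Table 1: Comparison with earlier bounds** on the tolerable fraction, for $N$ scalar measurements in dimension $d\ge2$.

| Work | Designs | Conclusion |
|---|---|---|
| McMullen and Shephard (1968); Donoho (2005) | all | at most $(N-d+1)/(3N)$ |
| Schneider (1975) | constructed | at least $0.2390$ as $N\to\infty$ |
| Linial and Novik (2006) | all | optimal up to a constant factor |
| Dwork et al. (2007) | Gaussian | threshold $\rho_1$ |
| **Theorem 2.2** | **all** | **at most $\rho_1+45/d$** |
| **Theorem 2.4** | **all** | **at most $\rho_1-c\sqrt{d/N}$ if $N\log N\lesssim d^{3/2}$** |

Much less is known about limits that apply to every design. McMullen and Shephard (1968) proved a bound on polytopes that Donoho (2005) translated into a ceiling of $1/3$ for $\ell_1$ decoding. Linial and Novik (2006) found the right order of magnitude in all regimes, but not the constant. To our knowledge, the gap between $0.239$ and $1/3$ has remained open since Schneider's work. In particular, it was not known whether a structured design could outperform a Gaussian one in high dimension.

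We close this gap. Our **main contributions** are the following.

1. **Exact limit over all designs**: The best fraction in dimension $d$ is $\rho_1+\Theta(1/d)$. The upper bound allows a different convex loss for every observation.
2. **Optimal sample size**: For large $d$, every design needs $\Omega(d/\epsilon^2)$ measurements to tolerate a fraction $\rho_1-\epsilon$. Gaussian designs match this order.
3. **Vector-valued sources**: If each source returns $m$ numbers, the limit is an explicit chi tail probability $\rho_m$.
4. **Sparse recovery and polytopes**: The constant $1/3$ of McMullen and Shephard improves to the optimal $\rho_1$ whenever the dimension of the null space grows.

## 2 Problem Setup, Proposed Attack, and Main Results

### 2.1 Problem Setup

There are $N$ sources and an unknown $x^\star\in\mathbb R^d$. The learner assigns a matrix $A_i\in\mathbb R^{m\times d}$ and a convex loss $\ell_i:\mathbb R^m\to\mathbb R$ to source $i$. An honest source returns $y_i=A_ix^\star$. An adversary who knows these choices replaces at most $k$ responses by arbitrary vectors. The learner then minimizes

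$$\sum_{i=1}^N\ell_i(A_ix-y_i).\tag{1}$$

We say that (1) *withstands $k$ corruptions* if, under all such attacks, its set of minimizers is nonempty and lies in one fixed ball around $x^\star$. This is much weaker than exact recovery.

A seminorm on $\mathbb R^d$ has *rank at most $m$* if its kernel has codimension at most $m$. Equivalently, it has the form $p_i(v)=\|A_iv\|_{(i)}$ for some norm $\|\cdot\|_{(i)}$ on $\mathbb R^m$. Given such $p_1,\dots,p_N$, define the adversary's advantage along $v$ by

$$\operatorname{Adv}_k(v)=\frac1N\max_{|T|\le k}\Big(\sum_{i\in T}p_i(v)-\sum_{i\notin T}p_i(v)\Big).$$

The *null-space property* $\mathrm{NSP}(k)$ states that $\operatorname{Adv}_k(v)<0$ for all $v\ne0$. For $Nm\ge d$, let $k^\star(N,d,m)$ be the largest $k$ for which some $N$ seminorms of rank at most $m$ satisfy it. For $m=1$, this is the largest number of errors that $\ell_1$ regression corrects with any $N\times d$ matrix.

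**Proposition 2.1.** *Some estimator of the form (1) recovers $x^\star$ exactly under $k^\star(N,d,m)$ corruptions. No estimator of this form withstands more than $k^\star(N,d,m)+1$.*

It therefore suffices to study $k^\star$. Write $\|\cdot\|$ for the Euclidean or operator norm, and $\chi_m$ for the length of a standard Gaussian vector in $\mathbb R^m$. Set

$$\tau_m=\operatorname{median}(\chi_{m+1}),\qquad \rho_m=\mathbb P(\chi_m>\tau_m).$$

The density of $\chi_{m+1}$ at $r$ is proportional to $r$ times that of $\chi_m$. Hence

$$\mathbb E[\chi_m;\ \chi_m>\tau_m]=\tfrac12\,\mathbb E\chi_m.\tag{2}$$

In particular, $\tau_1=\sqrt{2\log2}$ and $\rho_1=0.2390\ldots$

### 2.2 Proposed Attack

Our upper bounds come from a random direction with nonnegative expected advantage. Algorithm 1 describes it for a design in general position, to which the general case reduces.

> **Algorithm 1**
>
> 1. **Normalize.** Take the change of variables $L$ of Lemma B.1, which spreads the row spaces of the matrices $A_iL$ evenly.
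> 2. **Draw** independent standard Gaussian vectors $g,h,\xi,\zeta$.
> 3. **Choose a direction.** In the *basic* version, set $v=Lg$. In the *refined* version, for $m=1$, set
> $$v=L\big(\theta(g+h)+(I+B)\xi+\zeta\big),\qquad B=\eta\sum_\alpha(g^\top F_\alpha h)F_\alpha.$$
> Here $\theta$ is a small constant, $\eta\asymp\sqrt{d/N}$, and the matrices $F_\alpha$ are those of Lemma C.1.
> 4. **Corrupt** the $k$ sources with the largest $p_i(v)$ by reporting $A_i(x^\star+v)$.

**Key features.** If $\operatorname{Adv}_k(v)\ge0$, then $x^\star+v$ fits the responses at least as well as $x^\star$ under the losses $\|\cdot\|_{(i)}$. The basic version makes each measurement of $v$ Gaussian, and the normalization makes these measurements concentrate like $d/(2m)$ independent ones. The refined version also gives most measurements a slightly heavier tail, so that fewer of them carry half of the total.

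### 2.3 Main Results: Threshold and Sample Size

**Theorem 2.2 (Universal threshold).** *For all $d\ge m$ and $Nm\ge d$,*

$$\frac{k^\star(N,d,m)}{N}\le\rho_m+\frac{45}{\lfloor d/m\rfloor}.$$

**Remark 2.3.** The bound holds however large $N$ is. It assumes no incoherence, conditioning or balance of the weights.

**Theorem 2.4 (Universal finite-sample penalty).** *There are absolute constants $c,c_0>0$ such that, whenever $N\ge d$ and $N\log(2N)\le c_0d^{3/2}$,*

$$\frac{k^\star(N,d,1)}{N}\le\rho_1-c\sqrt{\frac dN}.$$

Random designs match both bounds. For $m=1$, the next statement is a quantitative form of the results of Dwork et al. and Schneider. We include its short proof for completeness.

**Proposition 2.5 (Achievability).**

1. $k^\star(N,d,m)\ge\rho_mN-\sqrt{2Nd}-1$.
2. $\displaystyle\liminf_{N\to\infty}\frac{k^\star(N,d,1)}N\ge\rho_1+\frac{\tau_1}{4\sqrt{2\pi}\,d}-O(d^{-2})$.

**Corollary 2.6.**

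1. *For every $m$, $\ \lim_{d\to\infty}\sup_N k^\star(N,d,m)/N=\rho_m$. For $m=1$, the supremum is $\rho_1+\Theta(1/d)$.*
2. *For $0<\epsilon<0.1$ and $d\ge d_0(\epsilon)$, the least $N$ with $k^\star(N,d,1)\ge(\rho_1-\epsilon)N$ is $\Theta(d/\epsilon^2)$, with absolute implied constants.*
3. *If basis pursuit with a real $M\times(M+s)$ matrix, $s\ge1$, recovers every $k$-sparse vector, then*
$$k\le\rho_1M+O\big(M/s+\sqrt M\big).$$
*The constant $\rho_1$ is attained asymptotically whenever $s=o(M)$.*

**Remark 2.7.** By Donoho's (2005) equivalence, part 3 also concerns centrally symmetric $M$-dimensional polytopes with $2(M+s)$ vertices. If $s\to\infty$ and $s=o(M)$, their maximal neighborliness is $(\rho_1+o(1))M$.

## 3 Outline of Proofs of Main Results

We describe the two upper bounds here. The appendices contain complete proofs of all statements.

### 3.1 Outline of Proof of Theorem 2.2

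Typical projections of high-dimensional data resemble Gaussian scale mixtures (Sudakov, 1978; Diaconis and Freedman, 1984). Klartag (2010) obtained results of this kind without moment assumptions, using a linear normalization. We need a one-sided version with error $O(m/d)$ that is uniform over all weights.

*Step 1 (Normalization).* We put the row spaces in approximate radial isotropic position, in the sense of Barthe (1998) and Forster (2002).

*Step 2 (Concentration).* Let $Q(z)$ be the fraction of sources with $p_i(v)>z$. In this position, the Brascamp–Lieb inequality gives $Q(z)$ sub-Gaussian fluctuations of order $\sqrt{m/d}$.

*Step 3 (A concave lower bound).* With $\rho=k/N$, the advantage equals $\int_0^\infty(\rho-|Q(z)-\rho|)\,dz$. We bound the expected integrand below by a concave function of $\mathbb EQ(z)$.

*Step 4 (Removing weights and norms).* Each $p_i(v)$ is $\chi_m$ times an independent scale, and Jensen's inequality removes all the scales. Fluctuations then matter only in a window of width $O(\sqrt{m/d})$, so they cost $O(m/d)$.

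### 3.2 Outline of Proof of Theorem 2.4

*Step 1 (A small space of matrices).* Let $u_i$ be the normalized rows. The matrices $u_iu_i^\top$ span a space of dimension at most $N$. Compressing an orthonormal basis of it gives matrices $F_\alpha$ with $\sum_\alpha F_\alpha^2\preceq O(N/d)I$. This permits $\eta\asymp\sqrt{d/N}$.

*Step 2 (A first-order gain).* In the refined direction, the conditional variance of a measurement is positively correlated with its squared conditional mean. This increases the advantage by order $\eta$. The second-order term in the expansion has the same favorable sign.

*Step 3 (Fluctuations).* The Gaussian Poincaré inequality and a bound on matrix Gaussian series show that fluctuations cost $O(\sqrt N\log(2N)/d)$. In the stated range, this is smaller than the gain.

## 4 Numerical Illustration

Evaluating the definition gives $\rho_1\approx0.239$, $\rho_2\approx0.306$ and $\rho_3\approx0.340$. Thus, in high dimension, withstanding a quarter of the sources requires two numbers per source, and withstanding a third requires three. Uniform spherical designs with $m=1$ approach $1/3$ for $d=2$ and $1-1/\sqrt2\approx0.293$ for $d=3$. By Theorem 2.2, no design retains such a margin over $\rho_1$ as $d$ grows.

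## 5 Conclusion and Future Work

Gaussian designs are asymptotically optimal for estimators of the form (1) under adversarial labels. They attain the best limiting fraction for every response dimension, and the best order of sample size for scalar responses. A method that tolerates more must leave this class, for example by using a nonconvex loss.

We have not determined the exact optimum for fixed $d\ge3$, and the constant $45$ is not optimized. Extending Theorem 2.4 to $m>1$ and to larger $N$ also remains open.

## Appendix A: Mathematical Preliminaries

### A.1 Standard Inequalities

Throughout, $g$ is a standard Gaussian vector and $Z$ is a standard Gaussian scalar with density $\varphi$.

**(F1) Geometric Brascamp–Lieb inequality** (Ball, 1989; Barthe, 1998; Bennett et al., 2008). Let $P_i$ be orthogonal projections and $c_i>0$, with $\sum_ic_iP_i\preceq I$. For measurable $f_i\ge0$,

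$$\mathbb E\prod_if_i(P_ig)^{c_i}\le\prod_i\big(\mathbb Ef_i(P_ig)\big)^{c_i}.$$

The usual statement assumes $\sum_ic_iP_i=I$. Any deficit can be filled with rank-one projections whose functions equal $1$.

**(F2) Gaussian isoperimetry.** Applied to balls, it shows that $S(z)=\mathbb P(\chi_m>z)$ satisfies $-S'(z)\ge\sqrt{2/\pi}\,\min\{S(z),1-S(z)\}$.

**(F3) Poincaré inequality and hypercontractivity.** We have $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$. A polynomial $f$ of degree at most $j$ satisfies $\|f(g)\|_{L^4}\le3^{j/2}\|f(g)\|_{L^2}$.

**(F4) Matrix Gaussian series** (Tropp, 2015, Section 4.1). For $a\times b$ matrices $M_j$,

$$\mathbb E\Big\|\sum_jg_jM_j\Big\|^2\le2\big(1+\log(a+b)\big)\max\Big\{\Big\|\sum_jM_jM_j^\top\Big\|,\Big\|\sum_jM_j^\top M_j\Big\|\Big\}.$$

**(F5) Vector contraction** (Maurer, 2016). Let $f:\mathbb R^m\to\mathbb R$ be $1$-Lipschitz. For independent uniform signs $\varepsilon_i$ and sign vectors $\boldsymbol\varepsilon_i\in\{\pm1\}^m$,

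$$\mathbb E\sup_{\|v\|=1}\sum_i\varepsilon_if(A_iv)\le\sqrt2\,\mathbb E\sup_{\|v\|=1}\sum_i\langle\boldsymbol\varepsilon_i,A_iv\rangle.$$

### A.2 Proof of Proposition 2.1

Suppose $\mathrm{NSP}(k)$ holds, and use the losses $\|\cdot\|_{(i)}$. If $T$ is the corrupted set, moving from $x^\star$ to $x^\star+v$ increases (1) by at least $\sum_{i\notin T}p_i(v)-\sum_{i\in T}p_i(v)>0$. This proves the first claim.

For the second, take $x^\star=0$ by translation. Suppose (1) withstands $k\ge1$ corruptions, with all minimizers in the ball of radius $R$. The recession function of $\ell_i$ is

$$\ell_i^\infty(w)=\sup_r\,[\ell_i(r+w)-\ell_i(r)]=\sup\{\langle s,w\rangle:s\in\partial\ell_i(r),\ r\in\mathbb R^m\}.$$

It is sublinear, with values in $(-\infty,\infty]$.

Fix $v$ and a set $T$ with $|T|\le k$. For $i\in T$, fix $r_i$ and $s_i\in\partial\ell_i(r_i)$. For $t\ge1$, let these sources report $y_i=tA_iv-r_i$. Write the objective as $H+J$, where $H(x)=\sum_{i\notin T}\ell_i(A_ix)$. Then $b=\sum_{i\in T}A_i^\top s_i$ belongs to $\partial J(tv)$.

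Let $\hat x$ be a minimizer and put $x'=\hat x+(tv-\hat x)/t$. Convexity gives

$$J(x')-J(\hat x)\le\frac{J(tv)-J(\hat x)}t\le\langle b,v-\hat x/t\rangle.$$

Thus $0\le H(x')-H(\hat x)+\langle b,v-\hat x/t\rangle$. Let $t\to\infty$, and then take the supremum over the $s_i$. We obtain

$$\sum_{i\in T}\ell_i^\infty(-A_iv)\le\max_{\|x\|\le R}[H(x+v)-H(x)]\le\sum_{i\notin T}\ell_i^\infty(A_iv).\tag{3}$$

Taking $T=\{i\}$ shows that $\ell_i^\infty$ is finite on the range of $A_i$. Hence $p_i(v)=\ell_i^\infty(A_iv)+\ell_i^\infty(-A_iv)$ is a seminorm of rank at most $m$. Adding (3) for $v$ and $-v$ gives $\operatorname{Adv}_k(v)\le0$.

For $v\ne0$ we have $\sum_i\ell_i^\infty(A_iv)>0$, since otherwise the uncorrupted objective would have an unbounded set of minimizers. So $\sum_ip_i(v)>0$. The $k$-th largest $p_i(v)$ is then positive, since otherwise $\operatorname{Adv}_k(v)>0$. Therefore $\operatorname{Adv}_{k-1}(v)<0$, and $k-1\le k^\star$. ∎

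## Appendix B: Proof of the Universal Threshold (Theorem 2.2)

Assume $\mathrm{NSP}(k)$ and put $n=\lfloor d/m\rfloor$. Restricting $v$ to a subspace preserves the property, so we may assume $d=nm$. Note that $N\ge n$.

By compactness of the sphere, the property also survives small perturbations of the $A_i$. We may therefore assume that any $n$ of these matrices stack to an invertible matrix.

### B.1 Normalization and Concentration

**Lemma B.1.** *There is an invertible $L$ such that the orthogonal projections $P_i$ onto the row spaces of $A_iL$ satisfy $\frac nN\sum_iP_i\preceq2I$.*

*Proof.* Define

$$\Phi(L)=\frac nN\sum_i\log\det(A_iLL^\top A_i^\top)-\log\det(LL^\top).$$

For a set $T$ of $n$ sources, let $A_T$ be their stacked matrix. Fischer's inequality gives

$$\prod_{i\in T}\det(A_iLL^\top A_i^\top)\ge\det(A_T)^2\det(LL^\top).$$

Taking logarithms and averaging over $T$ shows that $\Phi$ is bounded below.

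Choose $L$ with $\Phi(L)<\inf\Phi+1-\log2$. The matrix $G=\frac nN\sum_iP_i$ is positive definite and has trace $d$. Write $P_i=U_iU_i^\top$, where $U_i$ has orthonormal columns. Since $\log\det(U_i^\top G^{-1}U_i)\le\operatorname{tr}(P_iG^{-1})-m$,

$$\Phi(LG^{-1/2})-\Phi(L)\le\operatorname{tr}(GG^{-1})-nm+\log\det G=\log\det G.$$

The eigenvalues $\mu_j$ of $G$ therefore satisfy $\sum_j(\mu_j-1-\log\mu_j)<1-\log2$. Every summand is nonnegative, so every $\mu_j<2$. ∎

From now on we replace $A_i$ by $A_iL$.

**Lemma B.2.** *Let $I_i\in\{0,1\}$ be a function of $P_ig$. Put $Q=\frac1N\sum_iI_i$ and $s=\mathbb EQ$. Then $\operatorname{Var}Q\le2s/n$, and $\mathbb Ee^{a(Q-s)}\le e^{a^2/(4n)}$ for all real $a$.*

*Proof.* Put $b=n/2$. Applying (F1) with $c_i=b/N$ gives

$$\log\mathbb Ee^{tb(Q-s)}\le\frac bN\sum_i\log\mathbb Ee^{t(I_i-\mathbb EI_i)}.$$

Comparing second-order terms at $t=0$ yields $b^2\operatorname{Var}Q\le bs$. By Hoeffding's lemma, the right side is at most $bt^2/8$. Take $t=a/b$. ∎

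**Lemma B.3.** *Let $\rho\in[1/5,1/2]$ and $a=\sqrt n$. The function*

$$\Psi(s)=\rho-|s-\rho|-\frac{e^{-a|s-\rho|}-e^{-a\rho}}a-\frac{20s}n$$

*is concave and Lipschitz on $[0,1]$, with $\Psi(0)=0$. In the setting of Lemma B.2, $\ \mathbb E[\rho-|Q-\rho|]\ge\Psi(s)$.*

*Proof.* The derivative of $y\mapsto|y|+e^{-a|y|}/a$ is $\operatorname{sign}(y)(1-e^{-a|y|})$, which is bounded and increasing. This gives the stated properties of $\Psi$.

Write $\mathbb E|Q-\rho|=|s-\rho|+2\omega$, where $\omega=\mathbb E(Q-\rho)_+$ if $s\le\rho$ and $\omega=\mathbb E(\rho-Q)_+$ otherwise. From $y_+\le e^{ay}/(ea)$ and Lemma B.2,

$$2\omega\le\frac{2e^{-3/4}}a\,e^{-a|s-\rho|}\le\frac{e^{-a|s-\rho|}}a.$$

If $s\ge\rho/2$, the claim follows because $e^{-a\rho}/a\le1/(e\rho n)\le20s/n$.

If $s<\rho/2$, use $(y-t)_+\le y^2/(4t)$ to get

$$2\omega\le\frac{\operatorname{Var}Q}{2(\rho-s)}\le\frac{10s}n.$$

The claim follows because $e^{-a|s-\rho|}\ge e^{-a\rho}$ in this case. ∎

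### B.2 Completion of the Proof

We first note that $\rho_m\ge\rho_1>1/5$. Indeed, $|Z|$ has the law of $\chi_m$ times an independent factor. By (2), the event $\{\chi_m>\tau_m\}$ carries half of $\mathbb E|Z|$. No event of probability less than $\rho_1$ does so.

Put $\rho=k/N$. The property $\mathrm{NSP}(k)$ forces $\rho<1/2$, and we may assume $\rho>\rho_m$.

Let $Q(z)=\frac1N\#\{i:p_i(g)>z\}$. The sum of all $p_i(g)$ is $N\int_0^\infty Q$, and the sum of the $k$ largest is $N\int_0^\infty\min\{Q,\rho\}$. Hence

$$\operatorname{Adv}_k(g)=\int_0^\infty\big(\rho-|Q(z)-\rho|\big)\,dz.$$

Polar coordinates in the range of $P_i$ give $p_i(g)=\|P_ig\|W_i$. Here $\|P_ig\|$ has the law of $\chi_m$, and $W_i>0$ is bounded and independent of it. Thus $\mathbb EQ(z)=\frac1N\sum_i\mathbb ES(z/W_i)$. Lemma B.3 and Jensen's inequality yield

$$0>\mathbb E\operatorname{Adv}_k(g)\ge\int_0^\infty\Psi(\mathbb EQ(z))\,dz\ge\Big(\frac1N\sum_i\mathbb EW_i\Big)\int_0^\infty\Psi(S(z))\,dz.\tag{4}$$

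All these integrals converge absolutely, because $\Psi$ is Lipschitz and vanishes at $0$.

We bound the three parts of the last integral. Let $\mu=\operatorname{median}(\chi_m)\ge0.67$.

**Main term.** By (2) and $\rho<1/2$,

$$\int_0^\infty(\rho-|S-\rho|)\,dz=2\int_{\rho_m}^{\rho}S^{-1}(r)\,dr\ge2\mu(\rho-\rho_m).$$

**Exponential term.** It is positive only where $r=S(z)\in(0,2\rho)$. There, $\min\{r,1-r\}\ge\min\{r,2\rho-r\}$. By (F2),

$$\int_0^\infty\frac{e^{-a|S-\rho|}-e^{-a\rho}}a\,dz\le\sqrt{\frac\pi2}\,\frac{2e^{-a\rho}}a\int_0^\rho\frac{e^{ar}-1}r\,dr\le\sqrt{\frac\pi2}\,\frac4{a^2\rho}\le\frac{26}n.$$

The middle step uses $\int_0^\beta\frac{e^t-1}t\,dt=\sum_{j\ge1}\frac{\beta^j}{j\,j!}\le\frac{2e^\beta}\beta$.

**Linear term.** It equals $20\,\mathbb E\chi_m/n$. This is at most $20(\mu+1)/n$, because $\operatorname{Var}\chi_m\le1$ by (F3).

Substituting into (4) gives $2\mu(\rho-\rho_m)<(46+20\mu)/n$. Therefore $\rho-\rho_m<(23/\mu+10)/n<45/n$. ∎

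## Appendix C: Proof of the Finite-Sample Penalty (Theorem 2.4)

Assume $\mathrm{NSP}(k)$ with $m=1$. If $k<N/5$, the theorem holds for any $c\le0.039$, so assume $k\ge N/5$. After the reductions of Appendix B,

$$p_i(v)=w_i|u_i^\top v|,\qquad w_i>0,\qquad\|u_i\|=1,\qquad\sum_iu_iu_i^\top\preceq\frac{2N}dI.\tag{5}$$

### C.1 Construction of the Direction

Put $\kappa=20N/d$.

**Lemma C.1.** *There are symmetric matrices $F_1,\dots,F_r$, with $r\le N$, such that:*

- *(a) $\|\sum_\alpha c_\alpha F_\alpha\|_F\le\|c\|$ for all $c\in\mathbb R^r$;*
- *(b) $\sum_\alpha F_\alpha^2\preceq\kappa I$;*
- *(c) the function $\psi(u)=\sum_\alpha(u^\top F_\alpha u)^2$ is at most $1$ on unit vectors, and $\sum_iw_i\psi(u_i)\ge\frac1{32}\sum_iw_i$.*

*Proof.* Let $E_1,\dots,E_r$ be a Frobenius-orthonormal basis of $\operatorname{span}\{u_iu_i^\top\}$. Let $\Pi$ project onto the eigenspaces of $\sum_\alpha E_\alpha^2$ with eigenvalue at most $\kappa$. That matrix has trace $r\le N$, so $I-\Pi$ has rank at most $d/20$. Set $F_\alpha=\Pi E_\alpha\Pi$.

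Compression does not increase the Frobenius norm, which gives (a). Part (b) follows from $F_\alpha^2\preceq\Pi E_\alpha^2\Pi$. Applying (a) to $c_\alpha=u^\top F_\alpha u$ gives $\psi(u)\le\sqrt{\psi(u)}$, so $\psi(u)\le1$.

The matrix $u_iu_i^\top$ is a unit vector in the span of the $E_\alpha$. Hence

$$\psi(u_i)=\sum_\alpha\langle E_\alpha,\Pi u_iu_i^\top\Pi\rangle^2\ge\langle u_iu_i^\top,\Pi u_iu_i^\top\Pi\rangle^2=\|\Pi u_i\|^8.$$

By (5), $\sum_i\|(I-\Pi)u_i\|^2\le N/10$. So the set $T=\{i:\|\Pi u_i\|^2<1/2\}$ has at most $N/5\le k$ elements. Averaging the null-space inequality for this $T$ over a Gaussian $v$ gives $\sum_{i\in T}w_i<\sum_{i\notin T}w_i$. Since $\psi(u_i)\ge1/16$ outside $T$, part (c) follows. ∎

For parameters $\theta,\lambda\in(0,1]$, put $\eta=\lambda/\sqrt\kappa\le\lambda$. With independent standard Gaussian vectors $g,h,\xi,\zeta$, define

$$B=\eta\sum_\alpha(g^\top F_\alpha h)F_\alpha,\qquad v=\theta(g+h)+(I+B)\xi+\zeta.$$

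### C.2 Gain in a Single Measurement

For $t\ge0$, let $f_t(y)=2(|y|-t)_+-|y|$.

**Lemma C.2.** *There are absolute constants $\theta,\lambda_0,c_1,C_1>0$ with the following property. For all $\lambda\le\lambda_0$, all unit vectors $u$ and all $t\ge0$, the variable $X=u^\top v$ satisfies $\mathbb EX^2\le5$ and*

$$2\rho_1t+\mathbb Ef_t(X)\ge c_1\eta\,\psi(u)-C_1\eta^2.$$

*Proof.* All implied constants below are absolute. In particular, they do not depend on $\theta$, $\lambda$ or $t$.

*Step 1 (Conditional law).* Put $z_1=u^\top g$ and $z_2=u^\top h$. Given $(g,h)$, the variable $X$ is Gaussian with mean $Y=\theta(z_1+z_2)$ and variance

$$V=1+\|(I+B)u\|^2=2+2u^\top Bu+\|Bu\|^2\ge1.$$

The covariance matrix of $(g^\top F_\alpha h)_\alpha$ is the Gram matrix of the $F_\alpha$, which is at most $I$ by Lemma C.1(a). Hence

$$\mathbb E\|Bu\|^2\le\eta^2\sum_\alpha\|F_\alpha u\|^2\le\lambda^2.$$

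So $\bar V=\mathbb EV\in[2,3]$, and $\sigma^2:=\mathbb EX^2=\bar V+2\theta^2\in[2,5]$.

Let $\Delta=V-\bar V$ and $\delta=\|\Delta\|_{L^2}$. Applying (F3) to the coordinates of $Bu$, and then to $\Delta$, gives

$$\delta\le2\lambda+9\lambda^2\le11\lambda,\qquad\|\Delta\|_{L^4}\le9\delta.\tag{6}$$

*Step 2 (Dependence of the variance on the mean).* Write $g=z_1u+g'$ and $h=z_2u+h'$, where $g',h'$ are independent of $z_1,z_2$. Let $b(x,y)=\sum_\alpha(x^\top F_\alpha y)F_\alpha u$. Then

$$Bu=\eta\big[z_1z_2\,b(u,u)+z_1b(u,h')+z_2b(g',u)+b(g',h')\big].$$

Given $z_1,z_2$, these four terms are orthogonal in $L^2$, and the last three have mean zero. Also $u^\top b(u,u)=\psi(u)$, and $\|b(u,u)\|\le1$ by Lemma C.1. With $q=\eta^2\,\mathbb E\|b(u,h')\|^2\in[0,\lambda^2]$, we obtain

$$\mathbb E[\Delta\mid z_1,z_2]=2\eta\psi(u)z_1z_2+q(z_1^2+z_2^2-2)+\eta^2\|b(u,u)\|^2(z_1^2z_2^2-1).\tag{7}$$

*Step 3 (Expansion in the variance).* Let $H(y,s)=\mathbb Ef_t(y+\sqrt sZ)$, and let $\varphi_s$ be the $N(0,s)$ density. Then

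$$\partial_sH=\tfrac12\partial_y^2H,\qquad\partial_y^2H=2\big[\varphi_s(y-t)+\varphi_s(y+t)-\varphi_s(y)\big].$$

In particular, the derivatives $\partial_y^jH$ with $2\le j\le6$ are uniformly bounded for $s\ge1$. Taylor's theorem and (6) give

$$\mathbb Ef_t(X)=\mathbb EH(Y,\bar V)+\tfrac12\mathbb E\big[\partial_y^2H(Y,\bar V)\Delta\big]+\tfrac18\mathbb E\big[\partial_y^4H(Y,\bar V)\Delta^2\big]+O(\delta^3).$$

The first term equals $\mathbb Ef_t(\sigma Z)$. Put $D=\partial_y^4H(0,\sigma^2)=\mathbb E\,\partial_y^4H(Y,\bar V)$. Gaussian integration by parts gives

$$\mathbb E\big[\partial_y^2H(Y,\bar V)z_1z_2\big]=\mathbb E\big[\partial_y^2H(Y,\bar V)(z_j^2-1)\big]=\theta^2D,\qquad j=1,2.$$

By (7), the second term is therefore $\theta^2(\eta\psi(u)+q)D+O(\eta^2)$.

Next, $\partial_y^4H(Y,\bar V)=D+O(|Y|+\theta^2)$. By Cauchy–Schwarz and (6), the third term is $\delta^2D/8+O(\theta\delta^2)$.

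Set $\gamma=\theta^2(\eta\psi(u)+q)+\delta^2/8$. Then $\delta^2\le8\gamma$ and $\gamma=O(\lambda)$. Collecting terms,

$$2\rho_1t+\mathbb Ef_t(X)=\sigma\,\Gamma(t/\sigma)+\gamma\big(D+O(\theta+\lambda)\big)+O(\eta^2),\tag{8}$$

where $\Gamma(s)=2\rho_1s+\mathbb Ef_s(Z)$.

*Step 4 (Sign of the correction).* We have $\Gamma'(s)=2(\rho_1-\mathbb P(|Z|>s))$, and $\Gamma(\tau_1)=0$ by (2). Thus $\Gamma\ge0$. Since $\tau_1>1$, we also have $\Gamma\ge\Gamma(1)>0$ on $[0,1]$. With $s=t/\sigma$,

$$D=\frac2{\sigma^3}\big[2(s^2-1)\varphi(s)+\varphi(0)\big].$$

If $s\ge1$, then $D\ge2\varphi(0)/5^{3/2}>0.07$. For small enough $\theta$ and $\lambda_0$, the right side of (8) is then at least $0.03\gamma-O(\eta^2)$.

If $s<1$, the right side of (8) is at least $\Gamma(1)-O(\lambda)$. This exceeds $0.03\gamma$ once $\lambda_0$ is small.

Since $\gamma\ge\theta^2\eta\psi(u)$, the lemma follows with $c_1=0.03\,\theta^2$. ∎

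### C.3 Fluctuations

**Lemma C.3.** *For any thresholds $t_i\ge0$, the variable $Q=\frac1N\sum_i\mathbf 1\{|u_i^\top v|>t_i\}$ satisfies $\operatorname{Var}Q=O\big(N\log^2(2N)/d^2\big)$.*

*Proof.* Write $v=y+\zeta$. Lemma B.2, applied to $\zeta$, gives $\operatorname{Var}(Q\mid y)\le2/d$.

Moreover, $\mathbb E[Q\mid y]=\frac1N\sum_iG_i(u_i^\top y)$, where $G_i(a)=\mathbb P(|a+Z|>t_i)$ is $1$-Lipschitz. By (5), the gradient of this conditional expectation in $y$ has squared norm at most $2/d$.

Let $K(x)$ be the $d\times r$ matrix with columns $F_\alpha x$. The Jacobians of $y$ with respect to $g$, $h$ and $\xi$ are

$$\theta I+\eta K(\xi)K(h)^\top,\qquad\theta I+\eta K(\xi)K(g)^\top,\qquad I+B.$$

Put $\Lambda=2(1+\log(2N))$. By Lemma C.1,

$$\sum_jK(e_j)K(e_j)^\top=\sum_\alpha F_\alpha^2\preceq\kappa I,\qquad\sum_jK(e_j)^\top K(e_j)\preceq I.$$

So (F4) gives $\mathbb E\|K(g)\|^2\le\kappa\Lambda$.

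Given $g$, the matrix $B$ is a Gaussian series in $h$. The sum of the squares of its coefficients is

$$\eta^2\sum_{\alpha,\beta}\big(K(g)^\top K(g)\big)_{\alpha\beta}F_\alpha F_\beta\preceq\eta^2\|K(g)\|^2\sum_\alpha F_\alpha^2.$$

A second use of (F4) gives $\mathbb E\|B\|^2\le\eta^2\kappa^2\Lambda^2\le\kappa\Lambda^2$.

By independence, each of the three Jacobians has expected squared norm $O(\kappa\Lambda^2)$. The Poincaré inequality now gives $\operatorname{Var}\mathbb E[Q\mid y]=O(\kappa\Lambda^2/d)$. Adding the conditional variance proves the lemma. ∎

### C.4 Completion of the Proof

Fix $\lambda=\min\{1,\lambda_0,c_1/(64C_1)\}$. Let $X_i=u_i^\top v$, which has a density. Choose $t_i$ with $\mathbb P(|X_i|>t_i)=\rho_1$, and put $I_i=\mathbf 1\{|X_i|>t_i\}$ and $Q=\frac1N\sum_iI_i$. Then

$$\mathbb E\big[|X_i|(2I_i-1)\big]=2\rho_1t_i+\mathbb Ef_{t_i}(X_i).$$

With $\bar w=\frac1N\sum_iw_i$, Lemmas C.1(c) and C.2 give

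$$\mathbb E\,\frac1N\sum_iw_i|X_i|(2I_i-1)\ge\bar w\Big(\frac{c_1\eta}{32}-C_1\eta^2\Big)\ge\frac{c_1\eta\bar w}{64}.\tag{9}$$

Let $\rho=\min\{k/N,\rho_1\}\ge1/5$ and $\epsilon=\rho_1-\rho$. Among the $NQ$ terms $w_i|X_i|$ with $I_i=1$, keep the $k$ largest, or all of them if there are fewer. They carry at least a fraction

$$\min\{1,\rho/Q\}\ge1-5(|Q-\rho_1|+\epsilon)$$

of the sum of those terms. Therefore

$$\operatorname{Adv}_k(v)\ge\frac1N\sum_iw_i|X_i|(2I_i-1)-10\big(|Q-\rho_1|+\epsilon\big)\frac1N\sum_iw_i|X_i|.$$

The left side is negative almost surely. Taking expectations and using (9), Cauchy–Schwarz and $\mathbb EX_i^2\le5$, we get

$$10\sqrt5\,\big(\epsilon+\sqrt{\operatorname{Var}Q}\big)>\frac{c_1\eta}{64}.$$

Recall that $\eta=\lambda\sqrt{d/(20N)}$. By Lemma C.3, there are absolute constants $c_2,C_2>0$ with

$$\epsilon>\sqrt{\frac dN}\Big(c_2-C_2\frac{N\log(2N)}{d^{3/2}}\Big).$$

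For $c_0=c_2/(2C_2)$, this gives $\epsilon>\frac{c_2}2\sqrt{d/N}$. In particular $\epsilon>0$, so $k/N=\rho_1-\epsilon$. ∎

## Appendix D: Proof of Achievability and Consequences

### D.1 Proof of Proposition 2.5

**Part 1.** Let the $A_i$ have independent standard Gaussian entries, and take $p_i(v)=\|A_iv\|$. Put $\tau=\tau_m$. For every $v$,

$$N\operatorname{Adv}_k(v)\le2k\tau+\sum_if_\tau(\|A_iv\|).$$

For a unit vector $v$, each summand has mean $-2\rho_m\tau$ by (2). The map $y\mapsto f_\tau(\|y\|)$ is $1$-Lipschitz. Symmetrization and (F5) give

$$\mathbb E\sup_{\|v\|=1}N\operatorname{Adv}_k(v)\le2\tau(k-\rho_mN)+2\sqrt2\,\mathbb E\Big\|\sum_iA_i^\top\boldsymbol\varepsilon_i\Big\|\le2\tau(k-\rho_mN)+2\sqrt{2Nmd}.$$

The median of $\chi_j^2$ exceeds $j-2/3$ (Chen and Rubin, 1986), so $\tau\ge\sqrt m$. The bound is therefore negative when $k<\rho_mN-\sqrt{2Nd}$. For such $k$, some realization satisfies $\mathrm{NSP}(k)$.

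**Part 2.** Fix $d\ge2$ and draw the rows $a_i$ uniformly from the unit sphere. For a unit vector $v$, the variable $U=|a_i^\top v|$ has density proportional to $(1-u^2)^{(d-3)/2}$. Define $u_0$ by $\mathbb E[U;U>u_0]=\mathbb EU/2$. The argument of Part 1, with $u_0$ in place of $\tau$, shows that the lower limit is at least $\mathbb P(U>u_0)$.

Substitute $1-u^2=e^{-s^2/(d-1)}$. The density of $s\ge0$ is proportional to $e^{-s^2/2}\,\beta\big(s^2/(d-1)\big)$, where

$$\beta(y)=\sqrt{\frac y{1-e^{-y}}}=1+\frac y4+O(y^2)\quad\text{uniformly for }y\ge0.$$

After weighting by $u$, the density is proportional to $se^{-s^2/2}$. So $u_0$ corresponds to $s=\tau_1$, and

$$\mathbb P(U>u_0)=\rho_1+\frac{\mathbb E[Z^2-1;\,|Z|>\tau_1]}{4(d-1)}+O(d^{-2}).$$

The numerator equals $2\tau_1\varphi(\tau_1)=\tau_1/\sqrt{2\pi}$. ∎

### D.2 Proof of Corollary 2.6

Part 1 combines Theorem 2.2 and Proposition 2.5.

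For part 2, $N=\lceil8d/\epsilon^2\rceil$ suffices by Proposition 2.5. Conversely, suppose $d\le N<c^2d/\epsilon^2$ and $d$ is large in terms of $\epsilon$. Then Theorem 2.4 applies and gives $k^\star/N<\rho_1-\epsilon$.

For part 3, basis pursuit recovers all $k$-sparse vectors if and only if every nonzero null vector has less than half of its $\ell_1$ mass on any $k$ coordinates (Foucart and Rauhut, 2013, Theorem 4.5). For $1\le j\le s$, the null vectors supported on the first $M+j$ coordinates contain a $j$-dimensional subspace. Hence

$$k\le k^\star(M+j,j,1)\le(M+j)\Big(\rho_1+\frac{45}j\Big).$$

Taking $j=\min\{s,\lceil\sqrt M\rceil\}$ gives the upper bound. For attainability, take a matrix whose null space is the range of the $(M+s)\times s$ design from Proposition 2.5(1). ∎
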